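\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}

\begin{document}

\title{Universality of Deep Convolutional Neural Networks\\ with Two Taps and No Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Zhou proved that deep convolutional neural networks (CNNs) with one channel are universal. His proof needs filters with at least three taps, in order to factorize polynomials, and a large bias in every layer, in order to switch the nonlinearity off. We ask whether universality itself needs either. On positive inputs it needs neither. A one-channel CNN with two-tap filters and no biases reproduces any bias-free ReLU network of width $N$ and depth $L$ exactly on a compact set of such inputs, using $O(N^2L)$ layers. One scalar bias in the whole network then gives universality on every compact set, with Sobolev rates that are optimal up to a logarithm. Two scalar biases do the same for images. For inputs of both signs in $\R^d$, we show that CNNs without biases need exactly $d+1$ taps.
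\end{abstract}

\section{Introduction and Main Results}

The universality theorem of Zhou \cite{Zhou} concerns CNNs with one channel, no pooling and no fully connected layers. Two devices drive its proof. A long filter is factorized into short ones by splitting a real polynomial into factors of degree at most two. Large biases then keep every layer but the last in the linear range of the activation function, so that the short filters multiply back to the long one.

What can these networks do when both devices are taken away? A layer with two taps and no bias is, up to a positive factor, the map
\begin{equation}\label{angle}
(h_i)_i\ \longmapsto\ \bigl(\max\{h_i\cos\varphi+h_{i-1}\sin\varphi,\,0\}\bigr)_i .
\end{equation}
It has one parameter and treats all positions alike. We show that compositions of these maps can nevertheless carry out every positively homogeneous piecewise linear computation on positive data, and can do so efficiently.

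\bigskip
\noindent{\bf Notation and Concepts}

\medskip
\noindent{\bf Convolutional Neural Networks.}

\medskip
We use the networks of \cite{Zhou}. Let $\sigma(u)=\max\{u,0\}$, applied componentwise. A mask of filter length $s$ is a sequence $w$ supported in $\{0,\dots,s\}$, so it has $s+1$ taps. Vectors are extended by zeros, and $(w*h)_i=\sum_k w_{i-k}h_k$. A CNN of depth $J$ is given by $h^{(0)}(x)=x\in\R^d$ and
$$
h^{(j)}(x)=\sigma\bigl(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\bigr)\in\R^{d+js},\qquad j=1,\dots,J .
$$
It \emph{represents} the functions $c\cdot h^{(J)}(x)$ with $c\in\R^{d+Js}$. In \cite{Zhou} one has $s\ge2$, and for $j<J$ the entries of $b^{(j)}$ other than the first $s$ and the last $s$ are equal to each other. We call such biases \emph{admissible}.

A CNN is \emph{two-tap} if $s=1$ and \emph{bias-free} if all $b^{(j)}$ vanish. It has \emph{one bias} if $b^{(1)}$ is a constant vector and all other $b^{(j)}$ vanish.

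\medskip
\noindent{\bf Piecewise Linear Functions and Fully Connected Networks.}

\medskip
Piecewise linear functions are continuous and have finitely many affine pieces. A function is \emph{homogeneous} if $f(tx)=tf(x)$ for $t>0$, as is every function represented by a bias-free CNN. A \emph{homogeneous network} of width $N$ and depth $L\ge1$ is a map
$$
F(x)=A_{L+1}\,\sigma\bigl(A_L\cdots\sigma(A_1x)\bigr),
$$
where the $A_l$ are arbitrary matrices with at most $N$ rows and at most $N$ columns.

\bigskip
\noindent{\bf Mathematical Theory of Deep CNNs without Biases}

\medskip
Our first result gives universality in an exact form.

\medskip
\noindent{\bf Theorem A.} Let $f$ be a piecewise linear function on $\R^d$ and let $\Omega\subset\R^d$ be compact.
\begin{itemize}
\item[(i)] If $f$ is homogeneous and $\Omega\subset(0,\infty)^d$, then a bias-free two-tap CNN represents $f$ on $\Omega$.
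\item[(ii)] In all cases a two-tap CNN with one bias represents $f$ on $\Omega$. Hence the functions represented by such CNNs are dense in $C(\Omega)$.
\end{itemize}

Neither count in (ii) can be lowered. With one tap a CNN represents only sums of univariate functions, and without a bias it represents only homogeneous ones. The next result shows that the sign of the data in (i) is essential, and determines the filter length needed without it.

\medskip
\noindent{\bf Theorem B.} Let $d\ge2$, and consider bias-free CNNs of filter length $s$ and arbitrary depth.
\begin{itemize}
\item[(i)] If $s\ge2$, they represent every homogeneous piecewise linear function on all of $[0,\infty)^d$.
\item[(ii)] If $s\ge d$, they represent every such function on all of $\R^d$.
\item[(iii)] If $s<d$, every function they represent has uniform distance at least $c_d$ from the Euclidean norm on the unit ball, where $c_d>0$ depends only on $d$.
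\end{itemize}

Giving up the third tap and all biases but one does not change the exponent in the rate of approximation. Let $W^r_q$ be the Sobolev space of functions on $[0,1]^d$ whose derivatives of order at most $r$ lie in $L^q$.

\medskip
\noindent{\bf Theorem C.} Let $1\le q\le\infty$, let $r>d/q$ be an integer, and let $J\ge2$. For every $f\in W^r_q$, some two-tap CNN of depth $J$ with one bias represents a function $f_J$ with
$$
\|f-f_J\|_{C([0,1]^d)}\le C_{d,r,q}\,\|f\|_{W^r_q}\,J^{-2r/d}.
$$
Conversely, for every $s\ge1$ there is an $f$ with $\|f\|_{W_q^r}\le1$ whose uniform distance from all functions represented by CNNs of depth $J$, filter length $s$ and admissible biases is at least $c_{d,r,s}(J^2\log J)^{-r/d}$, where $c_{d,r,s}>0$.

\medskip
Our $f_J$ has at most $J+3$ real parameters: the angles in \eqref{angle}, the bias, and two nonzero output coefficients. For $q=2$ and $r>2+d/2$ the exponent $2r/d$ exceeds $1+4/d$, while the exponent in \cite{Zhou} is $1/2+1/d$. Unlike the constant there, ours depends on $d$.

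The results extend to images, where most filters have no factorization at all. Let the input be an array of shape $n_1\times\dots\times n_\kappa$ with $\kappa\ge2$, and put $d=n_1\cdots n_\kappa$. A layer now convolves over $\Z^\kappa$ with a mask supported in $\{0,1\}^\kappa$, which lengthens each side by one. It then subtracts a scalar bias and applies $\sigma$. There is still one channel.

\medskip
\noindent{\bf Theorem D.} Theorem A(ii) and the upper bound of Theorem C hold for CNNs on $\Z^\kappa$ in which each mask is supported on two adjacent lattice points and only the first two layers have a nonzero bias. The constant may depend on the shape of the input.

\medskip
Theorems A, C and D rest on the following nonlinear substitute for convolutional factorization, which is our main contribution.

\medskip
\noindent{\bf Theorem E.} Let $K\subset(0,\infty)^n$ be compact and let $F$ be a homogeneous network on $\R^n$ of width $N$ and depth $L$. There is a bias-free two-tap CNN of depth $J\le CN^2L$, with $C$ an absolute constant, that has the following properties on $K$.
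\begin{itemize}
\item[(i)] The support of $h^{(J)}(x)$ does not depend on $x$.
\item[(ii)] Each component of $F$ is a fixed linear combination of two components of $h^{(J)}$. If it is positive on $K$, it is a fixed positive multiple of one.
\end{itemize}

Thus a bounded number of layers \eqref{angle} per weight suffices for a fully connected network of constant width, whatever the set $K$.

\bigskip
\noindent{\bf Discussion}

\medskip
The factorization method cannot reach $s=1$. The symbol $\sum_k W_kz^k$ of a convolution of two-tap masks has only real roots; see \cite{Kohn} for this obstruction in linear networks. Newton's inequalities \cite{HLP} then give
\begin{equation}\label{newton}
W_k^2\ge W_{k-1}W_{k+1}.
\end{equation}
So linear two-tap layers cannot place even $x_1+x_3$ in a single neuron, exactly or in the limit.

To our knowledge, the later approximation theorems for the networks of \cite{Zhou} all keep $s\ge2$ and use biases throughout. Han, Liu, Lin and Zhou \cite{Han} study constant bias vectors together with pooling. Yang and Zhou \cite{YangZhou} obtain the rate $J^{-r/d}$ for H\"older smoothness $r<(d+3)/2$. The rate $(J/\log J)^{-2r/d}$ is obtained in \cite{Shen} by adding downsampling, and by Lin \cite{Lin} by adding max-pooling. Theorem C removes the logarithm and the added operations, within a much smaller class of networks. The bit extraction behind the exponent is not ours: we import it from Siegel \cite{Siegel}. The lower bound is the standard counting argument \cite{BHLM,Yarotsky}, and a similar bound appears in \cite{Lin}.

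Two taps are known to suffice when there are biases and further channels. Li, Lin and Shen \cite{LLS} prove $L^p$ universality for shift-invariant functions with periodic two-tap convolutions, using two channels or residual connections. Yang, Feng and Zhou \cite{YFZ} obtain rates with six channels. The theorem of He, Li and Xu \cite{HLX} for images also uses several channels.

Bias-free CNNs are used in image denoising \cite{Mohan}, and the approximation of homogeneous functions by bias-free fully connected networks is studied in \cite{BHK}. We know of no earlier universality theorem for one-channel CNNs without biases, for any filter length. Theorem B(iii) is a quantitative use of the fact that an injective ReLU layer needs $2d$ neurons \cite{Puthawala}. Theorem B(i) uses an explicit instance of the factorization of polynomials with nonnegative coefficients studied in \cite{BDPW}.

Our proof of Theorem E uses the nonlinearity to create and maintain zeros. The data are stored in isolated positive entries, three places apart except for one pair at distance two. Three suitable layers act only on that pair, and move the short gap along by one step. The gap thus works like the head of a Turing machine, and it does the addressing otherwise done by biases. Treating neurons as registers, kept positive by an offset, is familiar from narrow fully connected networks \cite{HaninSellke,KidgerLyons}. The new steps are the moving gap, and the passage from an unformatted input to such a tape without loss of information.

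We do not control the precision required of the parameters, and we make no claim about training. We also leave open the logarithmic gap in Theorem C, and whether Theorem B(i) holds for $s=1$.

\bigskip
\noindent{\bf Methods}

\medskip
We identify a vector with a finitely supported sequence $h$ on $\Z$ and with its symbol $h(z)=\sum_i h_iz^i$. The unit sequence at $p$ is $\delta_p$. A bias-free layer $h\mapsto\sigma(w*h)$ commutes with shifts, so we may renumber positions between layers. Reversing all masks gives the mirror image of a construction. For $\rho>0$ let $(D_\rho h)_i=\rho^ih_i$. Then
\begin{equation}\label{tilt}
\sigma\bigl((D_\rho w)*(D_\rho h)\bigr)=D_\rho\,\sigma(w*h).
\end{equation}
The mask $\delta_0$ fixes nonnegative sequences, so the depth can always be increased. Theorem E is proved last, independently of the other theorems.

\bigskip
\noindent{\bf Proof of Theorem A.}
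A piecewise linear function on $\R^d$ is a maximum of minima of its affine pieces \cite{Ovchinnikov}, and the pieces are linear if the function is homogeneous. Since $\max\{a,b\}=a+\sigma(b-a)$ and $a=\sigma(a)-\sigma(-a)$, the function is a fully connected ReLU network, and a homogeneous network in the homogeneous case. So (i) follows from Theorem E.

For (ii), choose $B>\max_{x\in\Omega}\|x\|_\infty$ and take $w^{(1)}=\delta_0$, $b^{(1)}=-(B,\dots,B)$. Then
$$
h^{(1)}(x)=(x_1+B,\dots,x_d+B,B)
$$
ranges over a compact subset of $(0,\infty)^{d+1}$. Both $x$ and the constant $1$ are linear functions of this vector. By carrying the constant in an extra neuron, a fully connected network of width $N\ge d$ with biases becomes a homogeneous network in $h^{(1)}(x)$ of width $N+1$ and the same depth. Theorem E applies to it. Density follows because piecewise linear functions are dense in $C(\Omega)$. \qed

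\bigskip
\noindent{\bf Proof of Theorem B.}
(i) We first show that for $T\ge2$, $\alpha>0$ and $\beta\ne0$, the map
\begin{equation}\label{dilated}
(h_i)_i\longmapsto\bigl(\sigma(\alpha h_i+\beta h_{i-T})\bigr)_i
\end{equation}
on nonnegative sequences is a composition of bias-free layers with $s=2$. By \eqref{tilt} and scaling we may take $\alpha=1$ and $\beta=\pm1$. Put $\phi=\pi/T$ and $\omega=\exp(\sqrt{-1}\,\phi)$, and let $Q_k(z)=\prod_{j=0}^{k-1}(1+\omega^{2j-k+1}z)$. Then
$$
Q_0=1,\qquad Q_1=1+z,\qquad Q_k=\bigl(1+2z\cos((k-1)\phi)+z^2\bigr)Q_{k-2}.
$$
For $0\le l\le k<T$, the $q$-binomial theorem shows that the coefficient of $z^l$ in $Q_k$ is
$$
\prod_{j=1}^l\frac{\sin((k-l+j)\phi)}{\sin(j\phi)}>0 .
$$
Comparing roots gives $Q_T=1+z^T$ and $(1-z)Q_{T-1}=1-z^T$. So $1\pm z^T$ is a product of real factors of degree at most two whose proper partial products have nonnegative coefficients. With these factors as masks, only the last ReLU has any effect. This gives \eqref{dilated}.

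Now suppose the state $h$ is supported in a fixed interval containing $i$ and $j$. For large $T$, apply \eqref{dilated} with symbol $1+z^T$ and then with symbol $\alpha+\beta z^{T+i-j}$. The result is the positive part of
$$
\alpha h(z)+z^T(\alpha+\beta z^{i-j})h(z)+\beta z^{2T+i-j}h(z).
$$
The three terms have disjoint supports. The first retains all old entries up to the factor $\alpha$, and position $T+i$ holds the new value $\sigma(\alpha h_i+\beta h_j)$. A neuron with nonnegative inputs is obtained by summing its positive terms, summing its negative terms, and taking the rectified difference. So all nonzero hidden neurons of a homogeneous network can be made to appear in one layer, up to positive factors. This proves (i).

(ii) The mask $\delta_0-\delta_d$ sends $x$ to $(\sigma(x),\sigma(-x))\in[0,\infty)^{2d}$, of which $x$ is a linear function. Now apply (i).

(iii) The first layer rectifies at most $2d-1$ nonzero linear forms. By comparing volumes, there is a $c\in(0,1/2]$ depending only on $d$ such that some $x$ with $|x|\le1/2$ has distance more than $c$ from all their kernels. Replacing $x$ by $-x$ if necessary, at most $d-1$ of the forms are positive at $x$. Choose a unit vector $v$ annihilated by these forms, with $x\cdot v\ge0$. Then $h^{(1)}(x+cv)=h^{(1)}(x)$, while $|x+cv|^2-|x|^2\ge c^2$ gives $|x+cv|-|x|\ge c^2/2$. So the error is at least $c^2/4$ at one of the two points. \qed

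\bigskip
\noindent{\bf Proof of Theorem C.}
By \cite[Theorem 1]{Siegel}, for $r>d/q$ and $L\ge1$ there is a fully connected ReLU network with biases, of width $25d+31$ and depth $L$, within $C_{d,r,q}\|f\|_{W^r_q}L^{-2r/d}$ of $f$ uniformly on $[0,1]^d$. By the proof of Theorem A(ii), a two-tap CNN with one bias and depth at most $C_dL$ represents it. Take $L=\lfloor J/C_d\rfloor$. If $J<C_d$, take $f_J=0$ and use the Sobolev embedding.

For the converse we use the fact that $m\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $2(2emD/p)^p$ patterns of positivity \cite[Lemma 17]{BHLM}. The CNNs in question have $p\le(5s+2)J+2d$ parameters. Fix $T\ge p$ inputs. Once the patterns of the earlier layers at these inputs are fixed, the next preactivations, or the outputs, are at most $T(d+Js)$ polynomials of degree at most $J+1$ in the parameters. So the outputs have at most $(C_{d,s}TJ^2)^{p(J+1)}$ patterns. This is less than $2^T$ when $T\ge C'_{d,s}J^2\log J$.

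Let $T=n^d$ be the least $d$-th power in that range, and take as inputs the centres $x^1,\dots,x^T$ of the subcubes of side $1/n$. Some pattern $\epsilon\in\{\pm1\}^T$ is not attained. Fix a smooth $\chi$ supported in $(-1/2,1/2)^d$ with $\chi(0)=1$. For a small $c=c_{d,r}>0$, the function
$$
f(x)=c\,n^{-r}\sum_{j=1}^T\epsilon_j\,\chi\bigl(n(x-x^j)\bigr)
$$
has norm at most $1$, and every represented function differs from it by at least $cn^{-r}$ at some $x^j$. \qed

\bigskip
\noindent{\bf Proof of Theorem D.}
An $l$-fibre of an array is its restriction to a line parallel to the $l$-th axis. A bias-free layer whose mask lies along this axis applies the same two-tap layer to every $l$-fibre. Let $h$ be an array depending continuously on $x\in\Omega$, positive on a fixed finite set $S_1\times\dots\times S_\kappa$ and zero elsewhere. We say that $h$ \emph{contains} an array $Y$ if
$$
Y_{i_1,\dots,i_\kappa}=\lambda_1(i_1)\cdots\lambda_\kappa(i_\kappa)\,h_{\pi_1(i_1),\dots,\pi_\kappa(i_\kappa)}
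$$
with constants $\lambda_l(i)>0$ and positions $\pi_l(i)\in S_l$.

\smallskip
\emph{Claim.} Suppose $h$ contains $Y$, and $\Phi$ is a homogeneous network whose components are positive on all $l$-fibres of $Y$ for $x\in\Omega$. Then bias-free layers along axis $l$ turn $h$ into an array containing the result of applying $\Phi$ to each $l$-fibre of $Y$.

\smallskip
To see this, apply the mask $\delta_0+\delta_1$ until $S_l$ becomes an interval. This step is linear and injective. The nonzero $l$-fibres $v$ now range over a compact set $K$ of positive vectors. There is a linear map $\Lambda$ such that each $l$-fibre of $Y$ is a constant positive multiple of $\Lambda v$ for the corresponding $v$. The map with components $\max\{\Phi_i(\Lambda v),\eta v_1\}$ is a homogeneous network that is positive on $K$. For small $\eta>0$ it equals $\Phi(\Lambda v)$ on the fibres corresponding to $Y$. Theorem E and the homogeneity of $\Phi$ give the claim.

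We now move all pixels into one fibre. Take $B>2\max_{x\in\Omega}\|x\|_\infty$, and give the first two layers the identity mask and the biases $-B$ and $-1$. The space $\R^{n_l+2}$ has the basis consisting of the first $n_l$ unit vectors $e_a$ together with $p_l=(1,\dots,1,0)$ and $o_l=(1,\dots,1)$. In these bases
$$
h^{(2)}(x)=o_1\otimes\dots\otimes o_\kappa+B\,p_1\otimes\dots\otimes p_\kappa+\sum_a x_a\,e_{a_1}\otimes\dots\otimes e_{a_\kappa}.
$$
List the pixels as $a(1),\dots,a(d)$, and choose distinct primes $\xi_{l,i}$ for $1\le l\le\kappa$ and $1\le i\le d$. Define linear maps $A_l$ into vectors indexed by $0,\dots,d$ by
$$
A_lo_l=(M,\dots,M),\qquad A_lp_l=(0,\xi_{l,1},\dots,\xi_{l,d}),\qquad A_le_b=\sum_{i:\,a_l(i)=b}\delta_i .
$$
After $A_1,\dots,A_l$ have been applied along their axes, each entry is $M^l$ plus a bounded term independent of $M$. For large $M$ the claim therefore applies $\kappa$ times. We obtain an array containing $Z$, where
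$$
Z_{i_1,\dots,i_\kappa}=M^\kappa+B\,\xi_{1,i_1}\cdots\xi_{\kappa,i_\kappa}+x_{a_1(i_1),\dots,a_\kappa(i_\kappa)}
$$
if all $i_l\ge1$, and all other entries equal $M^\kappa$. The displayed entries range over pairwise disjoint closed intervals that avoid $M^\kappa$. So there is a piecewise linear $\psi:\R\to\R$ with $\psi(Z_{i,\dots,i})=x_{a(i)}$ for $1\le i\le d$ that vanishes at all other entries.

Each $\kappa$-fibre $v$ of $Z$ has $v_0=M^\kappa$. Hence $B+\sum_i\psi(v_i)$ agrees on these fibres with a homogeneous network, and it is positive there. Apply the claim to this map, and then to summation along each of the axes $2,\dots,\kappa-1$. The resulting array contains the vector
$$
(B',\,B'+x_{a(1)},\dots,B'+x_{a(d)}),\qquad B'=(d+1)^{\kappa-2}B .
$$
Fill the gaps in $S_1$ as above. Then $x$ and the constant $1$ are linear functions of one positive $1$-fibre. Its length and the number of layers used so far do not depend on the target function. We finish along the first axis as in the proofs of Theorems A(ii) and C. \qed

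\bigskip
It remains to prove Theorem E. From now on all layers are bias-free and two-tap, and they act on nonnegative sequences. For $a,t>0$ we use
$$
(P_ah)_i=h_i+ah_{i-1},\quad (R_th)_i=\sigma(h_i-th_{i-1}),\quad (R^*_th)_i=\sigma(h_i-th_{i+1}).
$$
The last is the layer with mask $(-t,1)$ followed by a renumbering. Note that $R_t$ keeps zero entries zero, and does not change an entry whose left neighbour is zero.

A \emph{comb} is a sequence $\sum_k y_k(x)\delta_{p_k}$ with finitely many \emph{teeth}, whose positions are fixed and satisfy $p_k-p_{k-1}\ge2$, and whose heights $y_k$ are positive continuous functions on $K$. Ratios of heights are bounded, since $K$ is compact. Tooth $k$ is \emph{crowded} if $p_k-p_{k-1}=2$. A tooth \emph{carries} a function if its height is a constant positive multiple of that function.

\medskip
\noindent{\bf Lemma 1.} Let $\tau>0$ and $0\le\theta<1$. Suppose that for every crowded tooth of a comb the function
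$$
y_k'=\min\{y_k,\tau y_{k-1}\}-\theta y_k
$$
is positive on $K$. Then there are three layers that move each crowded tooth one place to the right, where it carries $y_k'$, and leave the other teeth unchanged. The result is a comb.

\medskip
\noindent{\bf Proof.}
Choose $v>0$ so large that $(1-\theta)v^2y_{k-1}\ge y_k$ on $K$ for every crowded $k$. Put $b=(1-\theta)v$, let $t>0$ solve $t(t+b)=\tau$, and put $a=t+b$. Apply $P_a$, $R_t$ and $R_v$ in this order. Only the disjoint pairs of positions $(p_k,p_k+1)$ can be nonzero. If tooth $k$ is not crowded, its pair has a zero on its left and evolves as
$$
(y_k,\,ay_k)\ \to\ (y_k,\,by_k)\ \to\ \bigl(y_k,\,\sigma((b-v)y_k)\bigr)=(y_k,0).
$$
If it is crowded, the entry on its left is first $ay_{k-1}$ and then $by_{k-1}$. With $g=\sigma(y_k-\tau y_{k-1})$, the pair evolves as
$$
(y_k,\,ay_k)\ \to\ (g,\,by_k)\ \to\ \bigl(\sigma(g-vby_{k-1}),\,\sigma(by_k-vg)\bigr).
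$$
The first entry is zero by the choice of $v$. The second is $vy_k'$, because $y_k-g=\min\{y_k,\tau y_{k-1}\}$. Finally, a gap can shrink only if its right tooth is not crowded, so all gaps remain at least $2$. \qed

\medskip
A \emph{tape with $m$ registers} is a comb with teeth $0,\dots,m+1$ in which one gap, the \emph{head}, equals $2$ and all other gaps equal $3$. The registers are the teeth $1,\dots,m$.

\medskip
\noindent{\bf Lemma 2.} Let the registers of a tape carry $y_1,\dots,y_m$. Let $k\ne l$ and $\tau>0$, and suppose $y=\sum_{j\ne k}c_jy_j$ is positive on $K$. Then $O(m)$ layers produce a tape in which register $k$ carries either $y$ or $\min\{y,\tau y_l\}$, as we choose, and the other registers carry what they did before. The implied constant is absolute.

\medskip
\noindent{\bf Proof.}
On a tape only the tooth to the right of the head is crowded. If this tooth is a register, Lemma 1 gives a tape with the head on its other side. The mirror image of Lemma 1 moves the head to the left. In either direction, if the crossed register carries $v$ and the tooth left behind carries $u$, we can replace $v$ by $\min\{v,\tau' u\}-\theta v$ for any $\tau'>0$ and $0\le\theta<1$ that make this positive. The constant factors in the heights are absorbed in the parameter of Lemma 1.

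With $\theta=0$ and $\tau'$ large, the head moves without changing what is carried. So when the head is between registers carrying $u$ and $v$, in either order, each operation below takes a bounded number of layers and can end with the head where it began.
\begin{itemize}
\item[(a)] Replace $v$ by $\min\{v,\tau' u\}$: take $\theta=0$. For small $\tau'$ this overwrites $v$ with a copy of $u$.
\item[(b)] Replace $v$ by $cu-v$, if this is positive: take $\tau'<c$ with $\tau' u\le v$, and $\theta=\tau'/c$.
\item[(c)] Replace $v$ by $v+cu$ with $c\in\R$, if this is positive: use (b) with a large $c_1$ and then with $c_1+c$.
\item[(d)] Exchange the contents: $(u,v)\to(u,u+v)\to(v,u+v)\to(v,u)$.
\end{itemize}
By (d), the content of register $k$ can travel along the tape with the head, while the other contents keep their order. Choose $M$ with $My_l>\sum_{j\ne k}|c_j|y_j$ on $K$. Bring the travelling content next to $y_l$ and overwrite it with $My_l$ by (a). Take it across the tape, adding each $c_jy_j$ by (c). Bring it back to $y_l$, subtract $My_l$ by (c), and apply (a) if the minimum is wanted. Then return it to place $k$. All intermediate values are positive, and $O(m)$ operations are used. \qed

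\medskip
The input has no zeros, and we must create them without losing information. The idea is that two applications of $R_{2/3}$ split a tooth off a step:
$$
(1,1,1,1,\dots)\ \to\ (1,\tfrac13,\tfrac13,\tfrac13,\dots)\ \to\ (1,0,\tfrac19,\tfrac19,\dots).
$$
We obtain an approximate step from two rectified differences of a wide binomial profile.

\medskip
\noindent{\bf Lemma 3.} Let $K\subset(0,\infty)^n$ be compact and $m\ge n$. There are $O(m^2)$ layers that turn $x\in K$ into a tape with $m$ registers, of which the first $n$ carry linearly independent linear forms in $x$. The implied constant is absolute.

\medskip
\noindent{\bf Proof.}
Write $x=(x_0,\dots,x_{n-1})$. Put $\ell=2m+2$ and $\nu=A\ell^2$, where the absolute integer $A$ is chosen in Step 1. Apply $P_1$ exactly $2\nu+1$ times and renumber, obtaining
$$
h(z)=z^{-\nu-1}(1+z)^{2\nu+1}x(z).
$$
Then apply $R^*_u,R_{t_0},R_{t_1},\dots,R_{t_\ell}$. Call this whole network $\mathcal N$. To analyse it, define
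$$
f(z)=(1-u/z)h(z),\qquad g^{(-1)}(z)=\sum_{i\ge0}f_iz^i,\qquad g^{(j)}(z)=(1-t_jz)\,g^{(j-1)}(z).
$$
Each coefficient $g^{(j)}_i$ is linear in $x$ and polynomial in $u,t_0,\dots,t_\ell$. For $i\ge j+1$ it equals the coefficient of $z^i$ in
$$
G_j(z)=f(z)\prod_{l=0}^j(1-t_lz).
$$

\emph{Step 1: an approximate step.} Consider the reference values $x=\delta_0$, $u=t_0=1$ and $t_1=\dots=t_\ell=2/3$. We claim that for some $\gamma>0$,
\begin{equation}\label{flat}
0.9\,\gamma<3^jg^{(j)}_i<1.1\,\gamma\qquad(0\le j\le i\le\ell).
\end{equation}
Here $h_{-1}=h_0$, so $f_{-1}=0$, and $g_i^{(j)}$ agrees with the coefficient of $G_j$ for $i=j$ as well. Moreover,
$$
3^jG_j(z)=(2-z-z^{-1})(2+z+z^{-1})^\nu(1+z^{-1})(3-2z)^j .
$$
With $z=\exp(\sqrt{-1}\,\xi)$, Fourier inversion gives
$$
3^jg_i^{(j)}=\gamma\int_{-\pi}^{\pi}\frac{1+z^{-1}}2\,(3-2z)^jz^{-i}\,d\mu(\xi),
$$
where $\gamma>0$ depends only on $\nu$, and $\mu$ is the probability measure with density proportional to $\sin^2(\xi/2)\cos^{2\nu}(\xi/2)$. The normalizing integral is at least $c\nu^{-3/2}$, and $\cos(\xi/2)\le e^{-\xi^2/8}$. So the density is at most $C\nu^{3/2}\xi^2e^{-\nu\xi^2/4}$. The integrand is a product of at most $3\ell$ factors, each within $2|\xi|$ of $1$, so it is within $e^{6\ell|\xi|}-1$ of $1$. Substituting $\eta=\sqrt\nu\,\xi$ gives
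$$
\bigl|\gamma^{-1}3^jg_i^{(j)}-1\bigr|\le C\int_\R\bigl(e^{6|\eta|/\sqrt A}-1\bigr)\eta^2e^{-\eta^2/4}\,d\eta .
$$
By dominated convergence this is less than $0.1$ for a large absolute $A$, which proves \eqref{flat}. By continuity, \eqref{flat} holds for all $(x,u,t_0,\dots,t_\ell)$ in a neighbourhood $U$ of the reference values. We shrink $U$ so that all $t_j>1/2$ in it.

\smallskip
\emph{Step 2: independent forms.} Put $y_k=g^{(2k)}_{2k}$ for $0\le k\le m+1$. The determinant $\Delta$ of the linear forms $y_1,\dots,y_n$ is a polynomial in $u,t_0,\dots,t_\ell$. We show that it is not the zero polynomial. Set $t_2=t_4=\dots=t_\ell=t$ and all other parameters to zero. Then $y_k$ equals $(-t)^kh_k$ plus lower powers of $t$. So it suffices to show that the forms $h_1,\dots,h_n$ are independent.

For $0\le j<n$, the quotient $\binom{2\nu+1}{p-j}\big/\binom{2\nu+n}{p}$ agrees on $0\le p\le2\nu+n$ with a polynomial in $p$ of degree $n-1$. Hence the coefficient of $z^p$ in $(1+z)^{2\nu+1}x(z)$ is $\binom{2\nu+n}{p}$ times a polynomial in $p$ of degree less than $n$. If $h_1=\dots=h_n=0$, this polynomial has $n$ roots. It then vanishes identically, and $x=0$.

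We can therefore fix $u>1$ and $t_0,\dots,t_\ell$ with $(\delta_0,u,t_0,\dots,t_\ell)$ in the interior of $U$ and $\Delta\ne0$. This fixes $\mathcal N$. For $x=\delta_0$ we now have $f_{-1}=(1-u)h_0<0$.

\smallskip
\emph{Step 3: one test input.} Let $x^\epsilon(z)=(1+\epsilon z)^{n-1}$. For all small $\epsilon>0$, this input satisfies \eqref{flat} and $f_{-1}<0$. We compute its passage through $\mathcal N$. The Laurent polynomials $h$, $f=G_{-1}$ and all $G_j$ have only real roots. By \eqref{newton}, along any run of positive coefficients of one of them, the ratio of a coefficient to its predecessor is nonincreasing.

Apply this to $h$. Since $f_{-1}<0<g_0^{(0)}=f_0$, we have $f_i\le0$ for $i<0$ and $f_i>0$ for $0\le i\le e_{-1}$, where $e_{-1}=\nu+n-1$ is the right end of the support. So the output of $R^*_u$ is $g^{(-1)}$. We show by induction on $j=-1,0,\dots,\ell$ that there is an $e_j\ge\ell$ such that the nonzero entries after $R_{t_j}$ (after $R_u^*$ if $j=-1$) are exactly
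\begin{equation}\label{state}
g^{(i)}_i\ \text{ at even $i$ with } 0\le i<j,\qquad\quad g^{(j)}_i\ \text{ at } j\le i\le e_j,\ i\ge0 .
\end{equation}
Assume this for some $j<\ell$ and apply $R_{t_{j+1}}$. The entries at even positions $i\le j$ have a zero on their left and do not change. If $j\ge1$ is odd, the entry at $j$ becomes zero, because \eqref{flat} gives
$$
g_j^{(j)}-t_{j+1}\,g^{(j-1)}_{j-1}<\gamma\,3^{-j}\bigl(1.1-\tfrac12\cdot3\cdot0.9\bigr)<0 .
$$
At $j+1\le i\le e_j$ the new entry is $\sigma(g^{(j+1)}_i)$, and it is positive for $i\le\ell$ by \eqref{flat}. On $j+2\le i\le e_j$ the ratios $g_i^{(j)}/g^{(j)}_{i-1}$ are ratios of positive coefficients of $G_j$, so they are nonincreasing. The indices at which they exceed $t_{j+1}$ thus form an initial segment. Hence the surviving entries to the right of $j$ fill an interval $[j+1,e_{j+1}]$ with $e_{j+1}\ge\ell$. This proves \eqref{state}.

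\smallskip
\emph{Step 4: all inputs.} Let $K'$ be $K$ together with the coefficient vector of $(1+z)^{n-1}$, so that $x^\epsilon\in D_\epsilon K'$. For a fixed nonzero linear form and all small $\epsilon$, its sign everywhere on $D_\epsilon K'$ is the sign of its first nonzero coefficient. Induction over the finitely many layers of $\mathcal N$ shows that, for all small $\epsilon$, each preactivation equals on $D_\epsilon K'$ a linear form that is independent of $\epsilon$ and has constant sign there, possibly zero.

Fix such an $\epsilon$, small enough for Step 3. All inputs in $D_\epsilon K$ activate the same neurons as $x^\epsilon$. The formulas \eqref{state} follow from the set of active neurons alone, so they hold on $D_\epsilon K$. One further layer $R_T$, with $T$ large, erases positions $\ell+1,\dots,e_\ell$ and changes nothing else. We are left with the comb $\sum_{k=0}^{m+1}y_k\delta_{2k}$.

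Now replace every mask $w$ by $D_{1/\epsilon}w$. By \eqref{tilt}, the new network sends $x\in K$ to a comb with all gaps equal to $2$ whose teeth carry $y_k(D_\epsilon x)$. These forms are independent for $1\le k\le n$, by Step 2. Finally, apply Lemma 1 a total of $m$ times, with $\theta=0$ and $\tau$ large each time. What the teeth carry does not change, and the gaps evolve as
$$
(2,2,\dots,2)\to(3,2,\dots,2)\to\dots\to(3,\dots,3,2).
$$
The result is a tape. We have used $2\nu+\ell+3m+4=O(m^2)$ layers. \qed

\bigskip
\noindent{\bf Proof of Theorem E.}
Apply Lemma 3 with $m=2N+1$. Divide the first $2N$ registers into two banks of $N$, and let $e$ be the positive function carried by the last register. Since $n\le N$, every coordinate of $x$ is a linear combination of the contents of the first bank.

Suppose that all values in one layer of $F$ are linear combinations of $e$ and the contents of one bank. Then so is each preactivation $v$ of the next layer. Choose $M>0$ with $Me-v>0$ on $K$, and use Lemma 2 to write
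$$
\min\{Me-v,\,Me\}=Me-\sigma(v)
$$
into a register of the other bank. When this has been done for each neuron of the layer, the hypothesis holds for that layer with the banks exchanged.

After the last hidden layer, treat each component $F_i$ of $F$ as follows. If it is positive on $K$, write it into a register of the free bank. Otherwise write $F_i+Me$ there, with $M$ large. This gives (ii), and (i) holds because the final state is a comb. Lemma 2 was used at most $N(L+1)$ times, so the depth is $O(N^2)+N(L+1)\,O(N)=O(N^2L)$. \qed

\end{document}
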